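# Removing Correlated Gaussian Noise from Chaos: A Log-Normal Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

The recovery of an orbit $x_n$ of a hyperbolic system from observations $y_n=x_n+e_n$ is studied when $e_n$ is stationary Gaussian noise with spectral density $f$. It is shown that consistent recovery of every orbit is *possible* if $f(\lambda)\le\sigma^2\exp(-a\log^2(\pi/|\lambda|))$, where $0<a\le1$ and $\sigma^2/a$ is below a constant depending on the system. The filter need not know the dynamics or $f$. It is also shown that this condition cannot be substantially weakened. For every $C^2$-embedded hyperbolic automorphism of the two-torus, recovery of every orbit becomes *impossible*, at all noise levels, when the square of the logarithm is replaced by a smaller power. For a certain smooth horseshoe, the critical value of $\sigma^2$ has exact order $a$ as $a\to0$.

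## 1 Introduction

Which Gaussian noises can be removed from a chaotic signal? Let $F$ be a homeomorphism of a compact set $\Lambda\subset\mathbb R^d$, let $x_n=F^n(x_0)$ be an orbit, and suppose that one observes

$$y_n=x_n+e_n,\qquad 0\le n\le m. \tag{1}$$

Lalley [7, 8] showed that small bounded noise can be removed from an expansive system, but that homoclinic pairs prevent the removal of independent Gaussian noise from an Axiom A system, however small the variance. He also noted that the positive result tolerates some dependence among the errors. Lalley and Nobel [9] extended both results, for independent errors. This paper determines how much dependence the *negative* result tolerates.

Throughout, the $d$ coordinates of $e_n$ are independent, centered, stationary Gaussian sequences with a common bounded spectral density $f$, not almost everywhere zero. Integrals over frequency are taken on $[-\pi,\pi]$ against $d\lambda/2\pi$, so the covariances are $\int fe^{in\lambda}$. We write $\tilde z(\lambda)=\sum z_ne^{in\lambda}$, and $\Gamma(g)$ for the Toeplitz matrix of $g$ on $\{0,\dots,m\}$, acting separately on each coordinate. The letters $c,C$ denote positive constants that may change from line to line.

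**Definition 1** ([8])**.** *A filter, that is, a collection of measurable functions $\hat x_n(y_0,\dots,y_m)$, is **weakly consistent** if $m^{-1}\sum_{n=1}^m|\hat x_n-x_n|\to0$ in probability for every orbit.*

The dividing line is drawn by the densities

$$f_a(\lambda)=\exp\big(-a\log^2(\pi/|\lambda|)\big),\qquad 0<a\le1. \tag{2}$$

Since $\log f_a$ is integrable, the corresponding noise is purely nondeterministic. White noise is the limiting case $a=0$.

For every hyperbolic system there is a weakly consistent filter when $f\le\sigma^2f_a$ and $\sigma^2\le c_0a$, with $c_0$ depending on the system (Theorem 1). The exponent $2$ in (2) cannot be lowered for any $C^2$-embedded hyperbolic automorphism of the two-torus (Theorem 2). For a suitable horseshoe, the condition $\sigma^2\le c_0a$ is optimal up to the constant for small $a$, and no single zero with $\log f=o(\log^2|\lambda|)$ suffices (Theorem 3). Finally, one filter is weakly consistent in all the cases covered by Theorem 1 (Theorem 4).

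Exact filtering goes back to Furstenberg [2]. Lev, Peled and Peres [10] study it for general classes of signals in independent noise. Deep spectral zeros appear in the work of Borichev, Sodin and Weiss [1], where a sufficiently deep exponential zero in the spectrum of a finitely valued process forces periodicity. Closest to our method are the theory of spectral null codes [4, 5], which uses the fact that a sequence with many vanishing moments has many nonzero terms, and the Turán–Nazarov inequality [11], a quantitative form of that fact. These do not apply to the difference of two orbits, all of whose terms are nonzero. Lemma 1 supplies the required substitute.

## 2 Sparse Perturbations

Homoclinic orbits of a hyperbolic system approach each other exponentially fast, so their difference $z$ has an analytic Fourier transform. If $f$ has a zero of infinite order, then $\int|\tilde z|^2/f=\infty$, and the two orbits yield mutually singular observations. The obstruction of [8] is then absent. We replace it by a comparison between the entropy of a sparse set of perturbations and the information that the observations carry about them.

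For $\tau>0$, let $g_\tau=f$ on $\{|\lambda|\ge\tau\}$ and $g_\tau=\sup f$ elsewhere, and put

$$\mathcal E_\tau(z)=\int|\tilde z|^2/g_\tau .$$

**Proposition 1.** *Assume $f\ge cf_1$ for some $c>0$. Suppose that for arbitrarily small $\tau$ there are an integer $1\le\ell\le\tau^{-1/4}$, a summable sequence $z$, and orbits $x(\eta)$ depending continuously on $\eta\in\{0,1\}^{\mathbb Z}$, such that*

*(a) $|x(\eta)_n-x(0)_n-\sum_i\eta_iz_{n-i\ell}|\le\tau(\inf g_\tau)^{1/2}$ for all $n$ and $\eta$;*

*(b) for some $n_0\in[0,\ell)$ and $\varepsilon>0$, $|x(\eta)_{i\ell+n_0}-x(\eta')_{i\ell+n_0}|\ge\varepsilon$ whenever $\eta_i\ne\eta_i'$; and*

*(c) $\mathcal E_\tau(z)\le\frac14\log(1/\tau)$.*

*Then there is no weakly consistent filter.*

**Proof.** Fix a small such $\tau$, write $g=g_\tau$, and let the $\eta_i$ be independent Bernoulli variables with mean $p=\sqrt\tau$. By (b) and dominated convergence, a weakly consistent filter would determine the bits $\eta_i$, $0\le i<\lfloor m/\ell\rfloor$, with expected error fraction tending to zero. By Fano's inequality, the mutual information $I_m$ between $\eta$ and $y_0,\dots,y_m$ would satisfy

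$$\liminf_m\ \ell I_m/m\ \ge\ p\log(1/p)=\tfrac12p\log(1/\tau). \tag{3}$$

On the other hand, $I_m$ is the differential entropy of $y$ minus that of $e$. Bound the former by the cross-entropy with the Gaussian law having inverse covariance $\Gamma(1/g)$ and mean $\bar x_n=x(0)_n+p\sum_iz_{n-i\ell}$. Szegő's inequality $\log\det\Gamma(\phi)\ge(m+1)\int\log\phi$ (see [3]) applies to $\phi=f$ and $\phi=1/g$. Also $m^{-1}\operatorname{tr}\Gamma(f)\Gamma(1/g)\to\int f/g\le1$ in each coordinate. Hence

$$I_m\le\frac{dm}2\int\log\frac gf+\frac12E\big\langle x(\eta)-\bar x,\ \Gamma(1/g)(x(\eta)-\bar x)\big\rangle+o(m).$$

The variables $\eta_i-p$ are orthogonal and $1/g$ is bounded. Thus (a) bounds the expectation by $2p(m/\ell)\mathcal E_\tau(z)+2m\tau^2+o(m)$. Since $\int\log(g/f)\le C\tau\log^2(1/\tau)$,

$$\limsup_m\ \ell I_m/m\le C\tau^{3/4}\log^2(1/\tau)+\tfrac14p\log(1/\tau).$$

This contradicts (3) when $\tau$ is small. ∎

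## 3 Exponential Separation

**Definition 2.** *The system $F$ has **exponential separation** if there are $\Delta,R>0$ and $\theta\in(0,1)$ such that, for all orbits $x,x'$ and all $k\ge0$,*

$$|x_j-x'_j|\le\Delta\ \text{ for all }|j|<k\quad\Longrightarrow\quad|x_0-x_0'|\le R\theta^k .$$

Every compact hyperbolic set of a diffeomorphism has this property (see [6], Section 6.4), and bi-Lipschitz embeddings preserve it. With $B(x,x')=\{n:|x_n-x_n'|>\Delta\}$, it says that

$$|x_n-x_n'|\le R\,\theta^{\operatorname{dist}(n,B(x,x'))}. \tag{4}$$

**Smoothing Algorithm G.** Let $J$ be the set of integers within distance $\lceil\log^3m\rceil$ of $[0,m]$. Choose a maximal family $\mathcal C_m$ of orbits such that $B(x',x'')$ meets $J$ for any two distinct members. This family is finite by compactness. Define $\|z\|_*^2=\langle z,\Gamma(f_a)^{-1}z\rangle$, using only $z_0,\dots,z_m$. The output $\hat x$ is a member of $\mathcal C_m$ that minimizes $\|y-\hat x\|_*$.

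**Theorem 1.** *Suppose that $F$ has exponential separation. There are constants $c_0>0$ and $m_0$, depending only on the system, with the following property. If $0<a\le1$, $\sigma^2\le c_0a$ and $f\le\sigma^2f_a$, then for every orbit and every $m\ge m_0$, Smoothing Algorithm G satisfies*

$$E\sum_{n=0}^m|\hat x_n-x_n|^2\le2\log^3m .$$

*In particular, it is weakly consistent.*

The proof counts the orbits near a given one. The difficulty is that specifying a gap of length $t$ between two disagreements costs $\log t$ bits. We shall see that the $ca\log t$ disagreements preceding such a gap are essentially determined by the earlier ones, and this saving pays for the gap.

### 3.1 Vanishing moments

**Lemma 1.** *Given $R,\varepsilon>0$ and $\theta\in(0,1)$, there is an integer $K$ with the following property. Let $B\subset\mathbb Z$ have $k\ge1$ elements, and let $z:\mathbb Z\to\mathbb R^d$ have finite support. If $|z_n|\le R\theta^{\operatorname{dist}(n,B)}$ everywhere and $|z_n|\ge\varepsilon$ on $B$, then $\sum_nn^jz_n\ne0$ for some $0\le j<Kk$.*

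**Proof.** The argument is a weighted estimate of Carleman type. Suppose that the first $N=Kk$ moments vanish. Fix a real smooth $\psi$ supported in $(-\frac12,\frac12)$ with $\int\psi^2ds=1$, and set

$$u(s)=\sum_nz_n\psi(s-n),\qquad h(w)=\frac i\pi\int_{\mathbb R}\frac{u(s)\,ds}{w-s}\quad(\operatorname{Im}w>0).$$

The function $h$ is smooth up to the real line, where $h=u+iv$ with $v$ real. The first $N$ moments of $u$ vanish, so $h=O(|w|^{-N-1})$ and $h'=O(|w|^{-N-2})$.

Put $\gamma=\pi^{-1}\log(1/\theta)$. For a constant $M\ge1$ to be chosen, define

$$\Psi(w)=\gamma\log\Big(1+\sum_{t\in B}\frac{iM}{w-t+i}\Big),\qquad W(w)=\exp\Big(-i\int_0^w\Psi(\zeta)\,d\zeta\Big).$$

Each summand has positive real part in the closed upper half-plane. Writing $\Psi=\rho+i\chi$ on $\mathbb R$, we therefore have

$$\rho(s)\ge\gamma\log\Big(1+\frac M{1+\operatorname{dist}(s,B)^2}\Big),\qquad|\chi(s)|\le\tfrac12\log(1/\theta). \tag{5}$$

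The weight $p=|W|^2$ satisfies $p'=2\chi p$. Consequently $p(s)\le\theta^{-|s-t|}p(t)$ for all real $s,t$, whatever the value of $M$.

At infinity, $\Psi=i\gamma Mk/w+O(|w|^{-2})$, so $W=O(|w|^{\gamma Mk})$. Take $K=\lceil\gamma M\rceil$. Then $hW$ belongs to the Hardy space $H^2$, and its derivative on $\mathbb R$ is square integrable. Its spectrum is nonnegative, so

$$0\le\operatorname{Im}\int_{\mathbb R}\overline{hW}\cdot(hW)'\,ds=\int_{\mathbb R}\big(u\cdot v'-v\cdot u'-\rho|h|^2\big)p\,ds .$$

Integrating the first term by parts gives

$$\int_{\mathbb R}\rho(|u|^2+|v|^2)p\,ds\le-2\int_{\mathbb R}v\cdot(u'+\chi u)\,p\,ds .$$

Since $-2v\cdot\xi\le\rho|v|^2+|\xi|^2/\rho$, it follows that

$$\int_{\mathbb R}\rho|u|^2p\,ds\le\int_{\mathbb R}|u'+\chi u|^2\,\frac p\rho\,ds. \tag{6}$$

By (5), the left side is at least $\theta\varepsilon^2\gamma\log(1+M/2)\sum_{t\in B}p(t)$. If $t$ is a point of $B$ nearest to $s$, the integrand on the right is at most $C(1+|s-t|^2)\theta^{|s-t|}p(t)$. So the right side is at most $C\sum_{t\in B}p(t)$, with $C$ independent of $M$ and $B$. A sufficiently large $M$ gives a contradiction. ∎

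For large $t$, let $H_t$ be the $\lfloor t^{1/8}\rfloor$-fold convolution of the uniform distribution on $\{0,\dots,\lfloor t^{3/8}\rfloor-1\}$. It is supported in $[0,\sqrt t]$. In the rest of this section, constants depend only on the system.

**Lemma 2.** *There is $C_1\ge1$ such that the following holds for all large $t$. Let $x',x''$ be orbits and let $n_*\in B=B(x',x'')$. If $[n_*-t,n_*+t]$ contains at most $k\le\log t$ points of $B$, then*

$$|H_t*(x'-x'')(n)|\ge t^{-C_1k}\quad\text{for some $n$ with }|n-n_*|\le t/2 .$$

**Proof.** Take $n_*=0$, $z=x'-x''$ and $s=\lfloor\sqrt t\rfloor$. There are integers $-t/3\le\alpha<0<\beta\le t/3$ at distance greater than $3s$ from $B$. Let $B^\circ=B\cap[\alpha,\beta]$. Let $z^\circ$ equal $z$ within distance $s$ of $B^\circ$, and zero elsewhere. By (4), $|z^\circ_n|\le R\theta^{\operatorname{dist}(n,B^\circ)}$, and $|z-z^\circ|\le R\theta^s$ on $[\alpha-s,\beta]$.

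Expand $\sum z_n^\circ\zeta^n=\sum_{j\ge0}\mu_j(\zeta-1)^j$. Let $N=Kk$, where $K$ comes from Lemma 1 with constants $2R,\Delta/2,\theta$. The coefficient sequence of the polynomial $\sum_{j<N}\mu_j(\zeta-1)^j$ is supported in $[0,N)$ and bounded by $2^N\max_{j<N}|\mu_j|$. Subtracting it from $z^\circ$ leaves a sequence with $N$ vanishing moments. If its bound were below $\theta^N\min(R,\Delta/2)$, this would contradict Lemma 1. Therefore $\max_{j<N}|\mu_j|\ge e^{-CN}$.

The sequence $v=H_t*z^\circ$ is supported in $[\alpha,\beta]$. Its corresponding coefficients are

$$\nu_j=\sum_nv_n\binom nj=\mu_j+\sum_{i=1}^jh_i\mu_{j-i},\qquad 0\le h_i\le t^i .$$

Choose $j<N$ to maximize $|\mu_j|(3t)^{-j}$. Then $|\nu_j|\ge|\mu_j|/2\ge\frac12(3t)^{-N}e^{-CN}$, while $|\nu_j|\le t^{N+1}\max|v|$. Thus $\max|v|\ge2t^{-C_1k}$ for a suitable $C_1$. On $[\alpha,\beta]$ we have $|H_t*z-v|\le R\theta^s\le t^{-C_1k}$. ∎

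### 3.2 Counting orbits

We need three estimates for the norm $\|\cdot\|_*$:

$$\sum_{n=0}^m|z_n|^2\ \le\ \|z\|_*^2\ \le\ 2e^{\log^2(2m+2)}\sum_{n=0}^m|z_n|^2, \tag{7}$$

$$\sum_{t\le n\le m}|H_t*z(n)|^2\le e^{-a\log^2t/16}\|z\|_*^2\qquad(t\text{ large}). \tag{8}$$

The first holds because $f_a\le1$. The second holds because a sequence supported in $[0,m]$ has at most half of its spectral mass in $|\lambda|\le\pi/(2m+2)$.

For (8), let $u=\Gamma(f_a)^{-1}z$, extended by zero. The sequence with transform $f_a\tilde u$ agrees with $z$ on $[0,m]$, and $\|z\|_*^2=\int f_a|\tilde u|^2$. It therefore suffices that $|\tilde H_t|^2f_a\le e^{-a\log^2t/16}$. For $|\lambda|\le\pi t^{-1/4}$ this follows from (2). For the remaining $\lambda$ it follows from $|\tilde H_t|\le e^{-\lfloor t^{1/8}\rfloor}$.

**Lemma 3.** *There is $C_2\ge1$ such that, for every orbit $x$, every $Q\ge0$ and all $m\ge3$,*

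$$\#\{x'\in\mathcal C_m:\|x'-x\|_*^2\le Q\}\le\exp\big(C_2(Q+\log^3m)/a\big).$$

**Proof.** Partition $\Lambda$ into finitely many *cells* of diameter at most $\Delta$, and fix an integer $\kappa\ge1$ with $2R\theta^\kappa\le\Delta$. The *marks* of $x'$ are $0$, $m$ and the points of $B(x,x')\cap[0,m]$. By (4) and the triangle inequality:

(T1) Each point of $B(x',x'')\cap[0,m]$ is within $\kappa$ of a mark of $x'$ or of $x''$.

(T2) Each mark of $x'$ is within $\kappa$ of a mark of $x''$ or of a point of $B(x',x'')\cap[0,m]$.

In what follows, $t$ ranges over powers of $2$. Put

$$r(t)=\Big\lfloor\frac{a\log t}{400C_1(2\kappa+1)}\Big\rfloor,\qquad t_*=e^{C/a}.$$

Choose $C$ so that, for $t\ge t_*$, both Lemma 2 and (8) apply, $t>\kappa$, $r(t)\ge1$ and $a\log t\ge50$.

For $t_*\le t\le m$, call $(n,t)$ *hot* for $x'$ if either $n=0$, or $t\le n\le m$ and

$$|H_t*(x'-x)(n)|\ge e^{-a\log^2t/100}.$$

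If $\|x'-x\|_*^2\le Q$, then by (8) there are at most $1+Qt^{-2}$ hot pairs for each $t$.

*Step 1: anchors.* List the marks as $0=n_0<\dots<n_N=m$, and put $n_j=0$ for $j<0$. By (7), $N\le1+Q/\Delta^2$. Define $t_i$ by $4t_i\le n_i-n_{i-1}<8t_i$. Call $i$ *regular* if $t_i\ge t_*$ and there is no hot pair $(n,t_i)$ with

$$n_{i-r(t_i)-1}-2t_i\le n\le n_i. \tag{9}$$

In that case the left endpoint in (9) is positive.

Select *anchors* from right to left, starting with $N$ and ending with $0$. The anchor before $i$ is $i-r(t_i)-1$ if $i$ is regular, and $i-1$ otherwise. We claim that

$$\sum_{\text{anchors }i\ge1}\log(8t_i)\le C(Q+\log^3m)/a. \tag{10}$$

A regular anchor contributes at most $C(r(t_i)+1)/a$, and an anchor with $t_i<t_*$ contributes at most $C/a$. These contributions total at most $CN/a$.

Charge each remaining anchor to a hot pair satisfying (9). A given pair $(n,t)$ is charged by at most one $i$ with $n_i\le n+2t$, since the gap before $n_i$ is at least $4t$. It is charged by at most $r(t)+1$ later indices. The total charge is thus at most $C\sum_{t_*\le t\le m}(1+Qt^{-2})\log^2t$, which proves (10).

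*Step 2: records.* The *record* of $x'$ begins with its cells at the times in $J\setminus[0,m]$ and in $[-\kappa,\kappa]$. It then has one entry for each anchor $i\ge1$, from left to right. The entry consists of $n_{i-1}$, $n_i$, whether $i$ is regular, and the cells of $x'$ at times within $\kappa$ of $n_i$.

Suppose that the records of $x'$ and $x''$ agree through an anchor at time $p$, and let $B=B(x',x'')\cap[0,m]$. We claim the following.

(i) $B$ has no point in $[0,p+\kappa]$.

(ii) If both next anchors are regular with the same $t$, and the marks immediately before them are $q'\le q''$, then $B$ has no point in $[0,q'+2t]$.

First we show that (i) implies (ii). Suppose $n_*=\min B\le q'+2t$. By (i), $n_*>p+\kappa$, and by regularity $p>2t$. The window $[n_*-t,n_*+t]$ therefore lies in $[0,m]$, and it ends at least $t$ before either next anchor. By (i) and (T1), each point of $B$ in the window is within $\kappa$ of one of the $2r(t)$ skipped marks.

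Apply Lemma 2 with $k=2r(t)(2\kappa+1)$. It gives an $n$ within $t/2$ of $n_*$ such that

$$|H_t*(x'-x'')(n)|\ge e^{-a\log^2t/200}\ge2e^{-a\log^2t/100}.$$

Then $(n,t)$ is hot for $x'$ or for $x''$. But $n$ lies in the interval (9) for both, a contradiction.

Now (i) follows by induction. It holds at $p=0$ because the cells agree. Suppose that it holds at $p$ and that the next entries agree as well. If the next anchor is not regular, there are no intermediate marks. If it is regular, then $q'=q''$, and (ii) excludes points of $B$ near the intermediate marks. In either case, (T1) and the agreement of the cells near the new anchor give (i) there.

Taking $p=m$, we see that distinct members of $\mathcal C_m$ have distinct records.

*Step 3: the number of records.* Fix a record through an anchor at time $p$. Fix also the value of $t$ for the next anchor, and whether it is regular. We claim that at most $C(8t)^2$ entries can follow.

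If the anchor is not regular, then $n_{i-1}=p$. If it is regular, choose among the compatible orbits one, $x''$, whose preceding mark $q''$ is largest. For any other compatible $x'$, (ii) and (T2) place $q'$ within $\kappa$ of one of the $r(t)+1$ marks of $x''$ in $[p,q'']$. So $n_{i-1}$ has at most $(2\kappa+1)(r(t)+1)$ possible values. In both cases there are then at most $8t$ choices for $n_i$, and boundedly many for the cells. This proves the claim.

Give each entry the weight $(8t)^{-C'}$. Since $8t\in\{2,4,8,\dots\}$, for large $C'$ the possible next entries always have total weight at most $1$. Hence, for each beginning, the products of the weights over complete records sum to at most $1$. There are at most $\exp(C\log^3m)$ beginnings, and (10) finishes the proof. ∎

**Proof of Theorem 1.** By maximality of $\mathcal C_m$, (4) and (7), for large $m$ there is $x^\circ\in\mathcal C_m$ with $\|x^\circ-x\|_*\le1$. Let $x'\in\mathcal C_m$ have $\|x'-x\|_*^2=Q\ge2$. The algorithm can select $x'$ only if

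$$\langle e,\Gamma(f_a)^{-1}(x'-x^\circ)\rangle\ge(Q-1)/2\ge Q/4 .$$

The left side is a centered Gaussian variable with variance at most $\sigma^2\|x'-x^\circ\|_*^2\le4\sigma^2Q$. So this event has probability at most $\exp(-Q/(128\sigma^2))$.

Take $c_0=1/(512C_2)$. For integers $j\ge1+\log^3m$, Lemma 3 gives

$$P\{j\le\|\hat x-x\|_*^2<j+1\}\le e^{2C_2j/a}e^{-4C_2j/a}\le e^{-2j}.$$

Sum over $j$ and use (7). ∎

## 4 Example: Automorphisms of the Torus

Let $A$ be a hyperbolic automorphism of $\mathbb T^2$, and let $\varphi:\mathbb T^2\to\mathbb R^d$ be any $C^2$ embedding. Take $\Lambda=\varphi(\mathbb T^2)$ and $F=\varphi A\varphi^{-1}$.

**Theorem 2.** *If $f(\lambda)\ge c\exp(-\log^b(\pi/|\lambda|))$ for some $c>0$ and $0<b<2$, then there is no weakly consistent filter for $F$.*

Combined with Theorem 1, this identifies the critical exponent and settles the endpoint.

**Corollary 1.** *Fix $a,b>0$, and let $f(\lambda)=\sigma^2\exp(-a\log^b(\pi/|\lambda|))$. If $b\ge2$, then $F$ has a weakly consistent filter for all sufficiently small $\sigma>0$. If $b<2$, it has none for any $\sigma>0$.*

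**Proof of Theorem 2.** We construct a perturbation with $k$ vanishing moments and energy $k^{1+o(1)}$. The moments are cancelled by sliding homoclinic pairs along unstable lines.

Increasing $b$ if necessary, fix $3/2<b<\beta<\gamma<2$. For a large integer $k$, put

$$L=\log k,\quad\delta=e^{-L^\beta},\quad q=\lceil L^{\gamma-1}\rceil,\quad G_1=\lceil L^2\rceil,\quad G_2=k^5,\quad D=k^{20},$$

and define $\tau$ by $\log(1/\tau)=k^{1/(\beta-1)}$. Note that $2^qG_1=k^{o(1)}$. Constants below do not depend on $k$.

*Step 1: gluing.* Let $\theta$ be the modulus of the stable eigenvalue, $v$ a unit unstable eigenvector, and $\|\cdot\|$ the distance to $0$ in $\mathbb T^2$. A *pair* $(x,w)$ of length at most $l$ consists of two points of $\mathbb T^2$ with $\|A^nw\|\le\theta^{|n|-l}$ for all $n$. Its *profile* is

$$z^{x,w}_n=\varphi(A^n(x+w))-\varphi(A^nx).$$

The reversed pair $(x+w,-w)$ has profile $-z^{x,w}$.

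Take finitely or infinitely many pairs $(x_j,w_j)$ of length at most $l$, and times $t_j$ at least $G\ge16l$ apart. There is a point $X$, not depending on the $w_j$, with

$$\|A^{t_j}X-x_j\|\le C\theta^{G/2}\quad\text{for all }j. \tag{11}$$

Indeed, follow the orbit of $x_j$ at the times closest to $t_j$. Lift each jump to a bounded vector in $\mathbb R^2$, and correct its stable component forwards and its unstable component backwards in time.

For any $X$ satisfying (11), put $W=\sum_jA^{-t_j}w_j$ and $d_n=\min_j|n-t_j|$. Then

$$\Big|z_n^{X,W}-\sum_jz^{x_j,w_j}_{n-t_j}\Big|\le C\theta^{G/16+d_n/2}. \tag{12}$$

For $d_n\le G/4$ this holds because the difference is $O(\theta^{G/4})$. For $d_n>G/4$ it holds because both terms are $O(\theta^{d_n-l})$.

*Step 2: coordinates.* Identify a profile with the germ at $u=0$ of $Z(u)=\sum z_ne^{nu}$. The convergent real power series form a local principal ideal domain. Over this ring the profiles generate a free module of rank $r$, with $1\le r\le d$. By Nakayama's lemma it has a basis of profiles $z^{x_i,w_i}$, $1\le i\le r$.

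For $Z$ in this module, let $c[Z](u)$ be its vector of coordinates, and let $\mu(Z)=c[Z](0)\in\mathbb R^r$. Choose a nonzero $r\times r$ minor of the basis, and let $\nu$ be its order of vanishing at $0$. Put $\rho=k^{-1/(\nu+1)}$. If $Z$ is analytic on $|u|\le\rho$, then Cramer's rule and the maximum principle give

$$\sup_{|u|\le\rho}|c[Z]|\le Ck\sup_{|u|\le\rho}|Z|. \tag{13}$$

The functions $x\mapsto\mu(z^{x,w_i})$ are continuous, and their values together span $\mathbb R^r$. They have mean zero, because $z^{x,w_i}$ has mean zero under Haar measure. Their differences therefore span $\mathbb R^r$. Since the line $\mathbb Rv$ is dense, finitely many differences along that line already span. Each of these is a sum of at most $C/\delta$ elements of the compact set

$$\mathcal I=\{\mu(z^{x+hv,w_i})-\mu(z^{x,w_i}):\ x\in\mathbb T^2,\ |h|\le\delta,\ i\le r\}.$$

Choose $\xi_1,\dots,\xi_r\in\mathcal I$ with determinant of maximal modulus, and let $|\cdot|_\xi$ be the maximum norm in this basis. By Cramer's rule, $|\cdot|_\xi\le1$ on $\mathcal I$. Hence $|y|_\xi\le C|y|/\delta$ for all $y\in\mathbb R^r$.

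Let $\xi_i$ arise from the point $p_i$, the increment $h_i$ and the homoclinic point $\omega_i\in\{w_1,\dots,w_r\}$. For $0\le s\le1$, put

$$U^{i,s}=z^{p_i+sh_iv,\,\omega_i}-z^{p_i,\omega_i}.$$

Then $\mu(U^{i,s})$ is a path in $\mathcal I$ from $0$ to $\xi_i$. Since $U^{i,s}_n$ is a second difference of the $C^2$ function $\varphi$,

$$|U_n^{i,s}|\le C\theta^{|n|}\min(1,\delta\theta^{-n})\le C\min(\delta,\theta^{|n|}).$$

*Step 3: adjustable blocks.* We use Prouhet's sign pattern. At each time $-jG_1$, $0\le j<2^q$, place the pair $(p_i,\omega_i)$, reversed if $j$ has odd binary digit sum. Gluing gives a pair $(X_i,W_i)$ of length at most $k$.

The point $X_i+sh_iv$ satisfies (11) for the same list, with $p_i$ replaced by $p_i+sh_iv$ at time $0$ only. Call $(X_i+sh_iv,W_i)$ a *block* of type $i$ and parameter $s$. Its profile depends continuously on $s$ and equals

$$T*z^{p_i,\omega_i}+U^{i,s}+V^{i,s}. \tag{14}$$

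Here $T$ has transform $\prod_{j<q}(1-e^{-2^jG_1u})$, and $V^{i,s}$ is the error in (12).

Both on $|u|\le\rho$ and on the imaginary axis, the transforms of $U^{i,s}$ and $V^{i,s}$ are $O(\delta L^\beta)$ and $O(e^{-cL^2})$ respectively. On $|u|\le\rho$, the transform of $T$ is at most $(2^{q+1}G_1\rho)^q\le e^{-cL^\gamma}$. By (13), the coordinate vector $\sum c_nu^n$ of a block therefore satisfies, uniformly in $s$,

$$c_0=\mu(U^{i,s})+o(\delta),\qquad|c_n|\le\delta k^{n+2}. \tag{15}$$

*Step 4: cancelling moments.* Choose integers $t_1,\dots,t_k\in[0,D]$ that maximize the modulus of their Vandermonde determinant. Their Lagrange polynomials $P_j$ are bounded by $1$ at the integers of $[0,D]$. Markov's inequality then gives $|P_j^{(n)}|\le2(2k^2/D)^n$ on $[0,D]$ for all $n\ge0$. In particular, the $t_j$ are at least $D/(4k^2)$ apart.

Let $M=2r+1$. Near each $t_j$, place $M$ blocks and $M$ reversed blocks of each type. Use times in $[0,D]$ that are at least $G_2$ apart and within $CG_2$ of $t_j$. Given $\mathbf s=(s_{ji})\in[-M,M]^{kr}$, give the blocks of type $i$ near $t_j$ the parameters $\min(1,(s_{ji}-l)_+)$, $0\le l<M$. Give the reversed blocks the parameters $\min(1,(-s_{ji}-l)_+)$. The signed sum of their vectors $\mu(U)$ is then within $2$ of $s_{ji}\xi_i$ in the norm $|\cdot|_\xi$.

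Let $z$ be the sum of all these shifted profiles, with transform $Z$. Define

$$\Phi_j(\mathbf s)=P_j(d/du)\,c[Z]\,\big|_{u=0}.$$

A block at time $t$ contributes $\pm\sum_nc_nP_j^{(n)}(t)$. By (15), this is $\pm c_0+O(\delta k^{-11})$ if the block is near $t_j$, and $O(\delta k^{-11})$ otherwise. There are $O(k)$ blocks. So, in the basis $(\xi_i)$, every coordinate of $\Phi(\mathbf s)-\mathbf s$ has modulus at most $2r+o(1)\le M$.

Brouwer's theorem, applied to $\mathbf s\mapsto\mathbf s-\Phi(\mathbf s)$, gives a zero of $\Phi$. Fix this $\mathbf s$. The $P_j$ span the polynomials of degree less than $k$. Hence $c[Z]$, and with it $Z$, vanishes to order at least $k$ at $0$.

*Step 5: energy.* Write $y=\log(1/|\lambda|)$. Since $|Z|\le Ck$ on $|u|\le1/D$, Schwarz's lemma gives $|\tilde z(\lambda)|^2\le Ck^2e^{-ky}$ for $|\lambda|\le D^{-2}$. In this range $1/g_\tau\le e^{o(k)y}$, because $(\log(1/\tau))^{b-1}=o(k)$. These frequencies contribute $o(1)$ to $\mathcal E_\tau(z)$.

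For $|\lambda|\ge D^{-2}$ we have $1/f\le e^{CL^b}$. Since $\beta>b$, the terms $U$ and $V$ in (14) contribute $o(1)$. For each type, the remaining terms sum to $\tilde T$ times a bounded function times a trigonometric polynomial with $2Mk$ coefficients $\pm1$. By Parseval's identity,

$$\mathcal E_\tau(z)\le Ck\sup_{|\lambda|\ge D^{-2}}\frac{|\tilde T|^2}{f}+o(1).$$

If $|\lambda|\ge G_1^{-3}$, the ratio is at most $4^qe^{C(\log L)^b}=k^{o(1)}$. Otherwise $3\log G_1\le y\le40L$, and at least $\min(q,y/3)$ factors of $\tilde T$ have modulus at most $e^{-y/3}$. Here $y^{b-1}=o(\min(q,y))$, so the ratio is at most $4^q$. Thus

$$\mathcal E_\tau(z)\le k^{1+o(1)}=o(\log(1/\tau)).$$

Finally, repeat the arrangement of blocks with period $\ell=2D$. Glue with $G=G_2$, replacing the second members of the pairs in the $i$th period by $0$ when $\eta_i=0$. Let $x(\eta)$ be the image under $\varphi$ of the orbit of the resulting point $X+W$.

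The error in (12) is $O(\theta^{k^5/16})$, whereas $\tau(\inf g_\tau)^{1/2}\ge e^{-k^4}$. This gives condition (a) of Proposition 1. At the time of any block in the $i$th period, orbits with different values of $\eta_i$ differ by at least $\min_{x,j}|\varphi(x+w_j)-\varphi(x)|-o(1)>0$. This gives (b), and (c) was just proved. ∎

## 5 Example: A Horseshoe

**Theorem 3.** *There are a constant $c_1>0$ and a $C^\infty$ diffeomorphism between open subsets of $\mathbb R^4$, having a hyperbolic set $\Lambda$ conjugate to a full shift, with the following property. If $0<\sigma\le1$ and*

$$f\ge\sigma^2f_{1/50},\qquad\limsup_{\lambda\to0}\frac{\log(1/f(\lambda))}{\log^2|\lambda|}<c_1\sigma^2, \tag{16}$$

*then there is no weakly consistent filter on $\Lambda$.*

We may take $c_1\le1/50$. Theorems 1 and 3 then give the following.

**Corollary 2.** *For this system and $f=\sigma^2f_a$ with $0<a<c_1$, a weakly consistent filter exists if $\sigma^2\le c_0a$, and none exists if $\sigma^2>a/c_1$. None exists for any $f$ that is bounded away from zero outside each neighborhood of $0$ and satisfies $\log f=o(\log^2|\lambda|)$ at $0$.*

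**Proof of Theorem 3.** *Step 1: the perturbation.* Let $T_j=100^{2^j}$, let $n$ be large, and put $k=2^n$. For $\epsilon\in\{0,1\}^n$ define the *node* $t(\epsilon)=\sum_{j=1}^n\epsilon_jT_j$. With $D_n=\prod_{j=1}^nT_j^{2^{j-1}}$, define a real sequence $z$, supported on the nodes, by

$$G(w)=\frac{D_n}{\prod_\epsilon(w-t(\epsilon))}=\sum_t\frac{z_t}{w-t}.$$

Then $|z_{t(\epsilon)}|=\prod_{j\le n}\rho_j(\epsilon)$. Here $\rho_j(\epsilon)$ is the product of $T_j/|t(\epsilon)-t(\epsilon')|$ over the $2^{j-1}$ words $\epsilon'$ whose last disagreement with $\epsilon$ is at $j$. It depends only on $\epsilon_1,\dots,\epsilon_j$, and

$$\rho_1=1,\qquad|\log\rho_j|\le2^{j+1}/T_{j-1}\quad(j\ge2). \tag{17}$$

In particular, every product $\rho_1\cdots\rho_N$ lies in $[0.99,1.01]$.

We claim that, for integers $j\ge0$,

$$\int_{|\lambda|\le e^{-j}}|\tilde z|^2\le Ck\exp\big(-\min(kj/4,\ j^2/40)\big). \tag{18}$$

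For $j<40$ this follows from Parseval's identity. Otherwise, let $\operatorname{Im}w=y=e^j$. Let $t(\epsilon)$ be a node nearest to $w$, at distance $h\ge y$, and let $i\le n$ be the largest index with $T_i\le h$. Group the nodes by their last disagreement $l$ with $\epsilon$.

- The $2^i$ nodes with $l\le i$, including $t(\epsilon)$ itself, are at distance at least $h$ from $w$.
- Those with $l=i+1$ are at distance at least $T_l/4$.
- Those with $l\ge i+2$ are at distance at least $T_l(1-3/T_{l-1})$.

Since $D_i\le T_i^{(2/3)2^i}$ and $4\le h^{1/12}$, we obtain

$$|G(w)|\le C\,4^{2^i}D_ih^{-2^i}\le Ch^{-2^i/4}.$$

Either $2^i=k$ or $2^i\ge(\log h)/10$. So $2^i/4\ge M$, where $M=\min(k/4,j/40)\ge1$. By Plancherel's theorem on the line $\operatorname{Im}w=y$,

$$2\pi\int_0^\infty|\tilde z(\lambda)|^2e^{-2\lambda y}d\lambda=\int_{\mathbb R}|G(s+iy)|^2ds\le Cky^{1-2M}\le Cky^{-M}.$$

This proves (18).

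*Step 2: the system.* We need one system that produces the amplitudes $|z_t|$ for every $n$. Let $\mathcal D$ be the set of finite sums of distinct $T_j$, $j\ge1$, with coefficients in $\{0,\pm1\}$. Define $s_i$ recursively as the least positive integer outside $\bigcup_{j<i}(s_j+\mathcal D)$. Since $|\mathcal D\cap[-s,s]|\le C\sqrt s$, the increasing sequence $s_i$ is $O(i^2)$.

For a sequence $\alpha_0,\alpha_1,\dots$ in $\{0,1,2\}$, read $\alpha_{s_1},\alpha_{s_2},\dots$ up to the first zero. If the nonzero symbols read are $1+\epsilon_1,\dots,1+\epsilon_N$, where $0\le N\le\infty$, put

$$W\Big(\sum_{j\ge0}10^{-j}\alpha_j\Big)=\prod_{j\le N}\rho_j(\epsilon).$$

By (17), sequences that agree through time $s_i$ give values differing by $O(2^i/T_i)$. As $s_i=O(i^2)$, it follows that $|W(p)-W(p')|\le C_r|p-p'|^r$ for every $r$. Whitney's extension theorem, with all derivatives prescribed to be zero, extends $W$ from this Cantor set to a $C^\infty$ function on $\mathbb R$.

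For a bounded sequence $v$, put

$$\Pi(v)=\Big(\sum_{j\ge0}10^{-j}v_j,\ \sum_{j\ge1}10^{1-j}v_{-j}\Big).$$

Let $\Lambda$ consist of the points $(\Pi(\alpha),\Pi(v))$, where $\alpha\in\{0,1,2\}^{\mathbb Z}$, $\beta\in\{0,1\}^{\mathbb Z}$, and

$$v_t=\beta_t\,W\Big(\sum_{j\ge0}10^{-j}\alpha_{t+j}\Big).$$

The symbols can be read off successively by rounding, so this is an embedding of the full shift on six symbols. The shift becomes

$$F(p,q,p',q')=\Big(10(p-\alpha_0),\ \alpha_0+\tfrac q{10},\ 10(p'-\beta_0W(p)),\ \beta_0W(p)+\tfrac{q'}{10}\Big),$$

where $\alpha_0$ and $\beta_0$ are the integers nearest to $p$ and $p'$. This formula defines a $C^\infty$ local diffeomorphism near $\Lambda$. It is injective on $\Lambda$, and hence on a neighborhood. Its derivative contracts the invariant $(q,q')$-plane, and acts on the quotient by a triangular matrix with both diagonal entries equal to $10$. So $\Lambda$ is hyperbolic.

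Take $\ell=3T_n$. Let $\alpha$ have period $\ell$, with $\alpha_{t(\epsilon)+s_j}=1+\epsilon_j$ for $\epsilon\in\{0,1\}^n$ and $j\le n$, and zeros elsewhere. By the choice of the $s_j$, these assignments do not conflict, and $\alpha_{t(\epsilon)+s_{n+1}}=0$. So at each node $t$ the factor $W$ equals $|z_t|$.

In the $i$th period, let $\beta$ be the indicator of the nodes with $z_t>0$ if $\eta_i=1$, and of those with $z_t<0$ if $\eta_i=0$. The resulting orbits satisfy

$$x(\eta)_t=x(0)_t+\sum_i\eta_iz'_{t-i\ell},$$

where $z'$ is the convolution of $z$ with a fixed summable $\mathbb R^4$-valued sequence. Conditions (a) and (b) of Proposition 1 hold, the latter with $n_0=0$.

*Step 3: energy.* Let $\tau=e^{-Hk}$, with $H\ge20$ to be chosen. Apply (18) on the shells $e^{-j-1}\le|\lambda|\le e^{-j}$ with $j\le10k$, and Parseval's identity on $|\lambda|\ge1$ and on $|\lambda|<\tau$. Since $f\ge\sigma^2f_{1/50}$, these regions contribute at most $C_3k/\sigma^2$ to $\mathcal E_\tau(z')$, for an absolute constant $C_3\ge4$.

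Choose $H=5C_3/\sigma^2$ and $c_1=1/(40C_3)$. On the shells with $10k<j\le Hk$, condition (16) gives $1/f\le e^{c_1\sigma^2j^2}\le e^{kj/8}$ for large $k$. By (18), their total contribution tends to zero. Hence, for large $k$,

$$\mathcal E_\tau(z')\le Hk/4\qquad\text{and}\qquad\ell=3\cdot100^k\le\tau^{-1/4}.$$

Proposition 1 now applies. ∎

## 6 Unknown Dynamics

The algorithms of [8] require no model of $F$, whereas Smoothing Algorithm G does. This requirement can be dropped if no rate of convergence is asked for.

**Theorem 4.** *There is a filter, depending only on $d$, that is weakly consistent for every system and noise satisfying the hypotheses of Theorem 1.*

The proof selects among block rules by estimated risk, as in compound decision theory [12] and universal denoising [13].

**Proof.** List compactly supported Lipschitz maps $g_i:(\mathbb R^d)^{k_i}\to(\mathbb R^d)^{k_i}$ so that, for each block length, they are uniformly dense among the compactly supported continuous maps.

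Under the hypotheses of Theorem 1, for each $\varepsilon>0$ some $g_i$ has mean squared error per time step at most $\varepsilon$ on every orbit segment of length $k_i$. Indeed, for a large block length $k$, Theorem 1 gives a bounded measurable rule with error at most $\varepsilon/4$. The Gaussian densities of the observed block, for all signals in $\Lambda^k$, are dominated by a single integrable function. It suffices to approximate the rule in $L^2$ with respect to that function.

Now fix $g=g_i$, $k=k_i$ and $M$, and consider all signals with $|x_n|\le M$ and all $f\le M$. Let $\Theta$ be the compact space of pairs $\vartheta=(\nu,\Sigma)$, where $\nu$ is a law on $k$-blocks bounded by $M$ and $0\le\Sigma\le MI$. The map $\vartheta\mapsto P_\vartheta=\nu*N(0,\Sigma)$ is continuous. It is also injective: the quadratic growth of the logarithm of the Laplace transform determines $\Sigma$, and then $\nu$ is determined. Hence the risk of $g$ under $\vartheta$ is a uniformly continuous function of $P_\vartheta$.

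Cut the data into consecutive $k$-blocks. Let $\vartheta_m$ consist of the empirical law of the signal blocks and the covariance of a noise block. The covariance of the whole noise vector is at most $MI$. By the Gaussian Poincaré inequality, an average over blocks of uniformly Lipschitz functions therefore has variance $O(1/m)$. Thus the empirical law of the observed blocks approaches $P_{\vartheta_m}$, and the realized loss of $g$ approaches its risk under $\vartheta_m$.

Choose an approximate minimum distance estimate $\hat\vartheta$ from a countable dense subset of $\Theta$. The risk of $g$ under $\hat\vartheta$ estimates the realized loss of $g$, with expected absolute error tending to zero uniformly over the class considered.

Let $M=M_m\to\infty$ so slowly that the sum of these errors over $i\le M_m$ tends to zero and $\max_{i\le M_m}k_i=o(m)$. Apply blockwise the rule $g_i$, $i\le M_m$, with the smallest estimated loss, and output $0$ on the final incomplete block. Its loss exceeds that of any fixed $g_i$ by at most $o_P(1)$, and so tends to zero in probability. ∎

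## 7 Concluding Remarks

(1) Theorems 2 and 3 use the requirement of Definition 1 that *every* orbit be recovered. They make no assertion about orbits typical for volume or for an SRB measure, for which shallower zeros may suffice.

(2) For toral automorphisms the critical exponent is determined, but the order of the critical variance at that exponent is not. We do not know whether Corollary 2 holds for them.

(3) The filters described here are not practical: Smoothing Algorithm G, as stated, searches through exponentially many orbits. It would be useful to know whether the range $\sigma^2\le ca$ can be reached, with a comparable error bound, by a filter whose cost is close to that of the averaging algorithms of [8].
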